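# Tile-SVD: Deterministic Low-Rank Summaries That Merge Along Rows and Columns at Any Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-SVD factorizes the proximity matrix of a node subset by summarizing column blocks and merging the summaries up a tree. The rows, which represent the subset, are never split or merged. We ask whether deterministic summaries can be merged in both directions with neither their error nor their size depending on the depth of the tree.

We present Tile-SVD, which achieves this in exact arithmetic for a fixed ordering of the rows and columns. It summarizes arbitrary regions of a matrix and merges any two disjoint regions. With rank parameter $r$, its spectral error after any sequence of merges is $O(1/\sqrt r)$ times the Frobenius distance, on the region, to the matrices of rank at most $r/2$. A region without holes and with perimeter $p$ takes $O(rp)$ real numbers. For contiguous $m\times n$ tiles, $O((m+n)d/\epsilon^2)$ numbers therefore suffice for a $(1+\epsilon)$-optimal rank-$d$ approximation. We also prove that every deterministic tile summary with this guarantee needs $\Omega((m+n)d/\epsilon^2)$ bits, provided $\epsilon$ is below an absolute constant and $m,n\ge d/\epsilon^2$. Column merges alone need only a factor $1/\epsilon$.

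## 1 INTRODUCTION

In subset node embedding, one factorizes a proximity matrix with a row for each node of a subset $S$ and a column for each node of the graph. Tree-SVD [1], following the hierarchical SVD (HSVD) of Iwen and Ong [11], cuts this matrix into column blocks, compresses each block, and merges the results along a tree. Cached summaries can then be reused when part of the matrix changes.

The rows have a natural block structure too. Proximity scores are computed source by source, and different groups of sources may be handled by different machines. Combining two such groups is a merge along rows. It may be followed by a merge with a further range of target nodes, then by another group of sources, and so on. This suggests a question: *can small deterministic summaries be merged in both directions, in any order, with an error independent of the number of merges?*

Table 1 lists the existing options. Frequent Directions [6, 12] has a depth-independent guarantee, but only for merges in one direction. Recursive truncation [7] merges in both directions, but its error bound grows exponentially with the depth. Linear sketches [4, 5] allow arbitrary merges, but they require shared randomness and an input chosen independently of it.

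**Table 1: Rank-$d$ approximation of an $m\times n$ matrix on a tree with $q$ levels.**

| Method | Merges | Deterministic | Bound on Frobenius error ratio | Numbers per summary |
|---|---|---|---|---|
| HSVD [9, 11] | columns | yes | $\sqrt q$ | $O(md)$ |
| Frequent Directions [6] | columns | yes | $1+\epsilon$ | $O(md/\epsilon)$ |
| Recursive truncation [7] | rows, columns | yes | exponential in $q$ | $O((m+n)d)$ |
| Linear sketches [4] | arbitrary | no | $1+\epsilon$ | $O((m+n)d/\epsilon)+\mathrm{poly}(d/\epsilon)$ |
| **Tile-SVD** | rows, columns (contiguous tiles) | yes | $1+\epsilon$ | $O((m+n)d/\epsilon^2)$ |

Our key idea is to attach the compression to a fixed dyadic grid, independent of the merge tree. Every dyadic interval of rows or columns runs its own copy of Frequent Directions, and each copy only ever sees merges in one direction. Longer intervals receive larger ranks, so the errors of the different scales are summable. Their bases are stored in terms of those of shorter intervals, so the storage is summable as well. Our contributions are as follows.

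- We give a deterministic summary of arbitrary matrix regions whose relative error bound is the same for every merge tree (Theorem 3.2). To our knowledge, it is the first deterministic summary for merges in both directions whose error and size are both independent of the depth.
- For hole-free regions, we show that the size and the merge time are linear in the perimeter, with no logarithmic factor (Theorem 3.3).
- We prove that $\Omega((m+n)d/\epsilon^2)$ bits are necessary for deterministic summaries when $\epsilon$ is small and $m,n\ge d/\epsilon^2$ (Theorem 3.6). This separates the problem from both the column-only and the randomized setting.

The upper bounds count real numbers and exact operations, whereas the lower bound counts bits. We do not analyze rounding errors. The constants are large and not optimized, and we report no experiments.

## 2 PRELIMINARIES

### 2.1 Background

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A best rank-$d$ approximation of $M$ is denoted by $(M)_d$. A *contraction* is a square matrix of spectral norm at most 1. An eigendecomposition or SVD of order $s$ is charged $O(s^3)$ arithmetic operations.

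**Problem definition.** Rows and columns have fixed positive integer indices, so matrix positions are points of $\mathbb Z^2$.

*Definition 2.1 (Region).* A region $\Omega$ is a finite set of positions. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. A *boundary edge* is a pair of horizontally or vertically adjacent points of $\mathbb Z^2$, exactly one of which lies in $\Omega$. The *perimeter* $p(\Omega)$ is the number of boundary edges. The region is *hole-free* if $\mathbb Z^2\setminus\Omega$ is connected under this adjacency.

For example, a contiguous $m\times n$ rectangle, which we call a *tile*, is hole-free and has perimeter $2(m+n)$.

*Definition 2.2 (Merge tree).* A merge tree is a binary tree of any shape whose leaves carry disjoint regions. Each internal node carries the union of the regions of its children. A leaf computes its summary from its entries of $M$. An internal node has access only to the summaries and regions of its children.

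### 2.2 Main Competitors

**Tree-SVD and recursive truncation.** Tree-SVD and HSVD keep a truncated SVD at each node. The bounds in [1, 11] are exponential in the number $q$ of levels. With exact SVDs, the sum-of-squares estimate of [9] gives the factor $\sqrt q$. Hackbusch [7] analyzes recursive truncation for general block partitions. Vasudevan and Ramakrishna [14] merge first in one direction and then in the other, and leave error bounds to future work.

**Frequent Directions.** Let $X$ be positive semidefinite, and let $\delta$ be its $(s+1)$-st largest eigenvalue. Define $\mathrm{Shrink}(X,s)=c(X)$, where

$$c(x)=\sqrt{1-\delta/x}\quad\text{for }x>\delta,\qquad c(x)=0\quad\text{for }x\le\delta .$$

The matrix $C=c(X)$ is a symmetric contraction of rank at most $s$, and $CXC$ has the same range as $C$. Frequent Directions [6, 12] adds Gram matrices and replaces the sum $X$ by $CXC$. Since $x(1-c(x)^2)=\min\{x,\delta\}$ and $c(1-c)\le(1-c^2)/2$, we have

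$$\|X-CXC\|_2\le\delta,\qquad \operatorname{tr}(X-CXC)\ge(s+1)\delta,\qquad \|(I-C)XC\|_2\le\delta/2. \tag{1}$$

Applying this shrinkage to whole tiles does not answer our question. Let $G_0=[0]$, and let $G_{j+1}$ be an $(s+1)\times(s+1)$ block matrix with all-ones blocks on the diagonal and copies of $G_j$ elsewhere. If $G_j$ is summarized by zero, then the matrix assembled for $G_{j+1}$ has $s+1$ equal nonzero singular values, and it shrinks to zero too. Yet $G_j$ differs from the all-ones matrix in only a fraction $(s/(s+1))^j$ of its entries.

## 3 OUR SOLUTION: TILE-SVD

Fix an integer $r\ge1$. For each level $i\ge0$, set

$$g_i=2^i r,\qquad r_i=\lfloor 2^{i/4}r\rfloor .$$

Cut the row indices into consecutive *level-$i$ intervals* of length $g_i$, and do the same for the column indices. Row intervals and column intervals are treated as distinct objects. For $i\ge1$, a *level-$i$ cell* is the product $\tau\times\sigma$ of a row interval and a column interval of level $i$. From now on, levels refer to this grid and not to the merge tree.

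A cell is *born* at a node if it is contained in the region of that node but in the region of no child. A cell contained in $\Omega$ is *maximal* if no larger cell containing it is contained in $\Omega$.

### 3.1 Tile-SVD on Static Matrices

The summary of $\Omega$ represents a matrix $A$ supported on $\Omega$, together with a positive semidefinite *sketch* $X_\tau$ of order $g_i$ for every interval $\tau$ of level $i\ge1$. Algorithm 1 defines these objects as full matrices. Their compact representation is described afterwards.

```
Algorithm 1: Tile-SVD at a node with region Ω
1  At a leaf, set A = M_Ω and set all sketches to 0. Otherwise, set A
   and each sketch to the sum of those of the two children.
2  for i = 1, 2, ... while Ω contains a level-i cell do
3      for each level-i cell τ×σ born at this node do
4          W = A[τ,σ];   X_τ = X_τ + W Wᵀ;   X_σ = X_σ + Wᵀ W
5      for each level-i row or column interval τ:  C_τ = Shrink(X_τ, r_i)
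6      for each level-i cell τ×σ ⊆ Ω:  A[τ,σ] = C_τ A[τ,σ] C_σ
7      for each row or column interval π of level ≥ i do
8          X_π = C X_π C,  where C = diag(C_τ : τ ⊆ π, τ of level i)
```

Once a cell has been entered into a row sketch, that sketch ignores all later column operations on the cell. It also ignores operations of higher levels. Hence $X_\tau$ is generally not the Gram matrix of any part of $A$. It is the Gram matrix of a one-directional process of the following kind.

A *strip process of rank $s$* runs on a tree. Each node holds two matrices $H,H'$ of the same shape and a number $\theta$. A leaf starts with no columns and $\theta=0$. An internal node starts by concatenating its children's matrices side by side and adding their values of $\theta$. Each node then performs any sequence of the following steps.

- (a) Append the same block of columns to $H$ and $H'$.
- (b) Multiply $H$ and $H'$ on the left by the same contraction.
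- (c) Multiply $H'$ alone on the left by $\mathrm{Shrink}(H'H'^\top,s)$, and add the corresponding $\delta$ to $\theta$.

**Lemma 3.1.** *Let $H,H',\theta$ be the result of a strip process of rank $s$. Let $w$ be at least the total squared Frobenius norm of the appended blocks. Let $R$ be any contraction, let $B$ have rank at most $d\le s$, and put $\phi(Y)=w+\|B\|_F^2-2\langle B,Y\rangle$. Then $\phi(HR)$ and $\phi(H'R)$ are nonnegative, and*

1. $\|HR-H'R\|_2^2\le2\theta$;
2. $(s+1-d)\,\theta\le\phi(HR)$;
3. $\sqrt{\phi(H'R)}\le\sqrt{\phi(HR)}+\sqrt{3d\theta}$.

The arbitrary contraction $R$ will account for the column operations that a row sketch has ignored. Applying the lemma twice per level gives our main result. All proofs are in Section 4.

**Theorem 3.2.** *For every merge tree, let $\Omega$ be the region at the root and let $A$ be the matrix computed there. For every integer $0\le d<r$ and every matrix $B$ of rank at most $d$,*

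$$\|M_\Omega-A\|_2\le\frac{32}{\sqrt{r-d}}\,\exp\!\Big(39\sqrt{\tfrac{d}{r-d}}\Big)\,\|(M-B)_\Omega\|_F .$$

*In particular, for $d\le r/2$ the error is $O(\|(M-B)_\Omega\|_F/\sqrt r)$ with an absolute constant.*

The right-hand side is measured on $\Omega$ only. For instance, a triangular part of a matrix of rank less than $r$ is represented exactly, although that part may have full rank.

**Complexity analysis.** We store a basis of the range of each sketch in terms of the bases of its two half-intervals. Each maximal cell is stored as a small core matrix in these bases. Entries that lie in no cell contained in $\Omega$ are stored directly.

**Theorem 3.3.** *The summary of a hole-free region $\Omega$ can be stored in $O(r\,p(\Omega))$ numbers. In this representation, merging two hole-free regions $\Omega_1,\Omega_2$ takes $O(r^2(p(\Omega_1)+p(\Omega_2)))$ arithmetic operations. A leaf with region $\Omega$ takes $O(r|\Omega|)$ operations.*

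**Corollary 3.4.** *There is an absolute constant $c_1$ with the following property. Let $d\ge1$, $0<\epsilon\le1$ and $r=\lceil c_1d/\epsilon^2\rceil$. Given the summary of a whole $m\times n$ matrix $M$, produced by any merge tree, one can compute in $O(r^2(m+n))$ operations the factors of a matrix $\tilde M$ of rank at most $d$ such that*

$$\|M-\tilde M\|_F\le(1+\epsilon)\|M-(M)_d\|_F .$$

### 3.2 Tile-SVD on Dynamic Matrices

As in Tree-SVD, we can cache the summaries and recompute only the ancestors of a changed leaf.

**Corollary 3.5.** *Let $r$ be as in Corollary 3.4, and let $M$ be $n\times n$ with $n=2^kr$. Cache the summaries of the tree that alternately halves rows and columns down to $r\times r$ tiles. After an arbitrary change to one leaf tile, the approximation of Corollary 3.4 can be restored in $O(r^2n)$ operations in the worst case. This holds even when changes depend on earlier outputs.*

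The tree can also be a path. Suppose that the entries of an $m\times n$ matrix arrive once each, and that the set seen so far stays hole-free with perimeter $O(m+n)$. A sweep along antidiagonals is one example. Theorems 3.2 and 3.3 then apply with summaries of $O(r(m+n))$ numbers throughout.

### 3.3 A Lower Bound

The factor $1/\epsilon^2$ is already forced when a single tile receives $d$ further rows and $d$ further columns.

**Theorem 3.6.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $d\ge1$, $0<\epsilon\le\epsilon_0$ and $m,n\ge d/\epsilon^2$. Suppose that a deterministic encoder maps each $G\in\{-1,0,1\}^{m\times n}$ to $b$ bits. Suppose also that, for every real $(m+d)\times(n+d)$ matrix $M$ with upper-left tile $G$, a deterministic decoder given these bits and all other entries of $M$ returns a rank-$d$ orthogonal projector $P$ with*

$$\|M-PM\|_F\le(1+\epsilon)\|M-(M)_d\|_F .$$

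*Then $b\ge c_0(m+n)d/\epsilon^2$.*

Any rank-$d$ approximation yields a projector that is at least as accurate. The theorem therefore also covers decoders that return a factorization.

## 4 THEORETICAL ANALYSIS

**Proof of Lemma 3.1.** Put

$$Z=H-H',\qquad X=H'H'^\top,\qquad \Gamma=HH^\top-X,\qquad E=ZH'^\top .$$

We first show that, throughout the process,

$$\|\Gamma\|_2\le\theta,\qquad \|E\|_2\le\theta/2. \tag{2}$$

Under concatenation, each of $\Gamma$, $E$ and $\theta$ adds. Step (a) changes none of them. Step (b) with contraction $K$ replaces $\Gamma$ and $E$ by $K\Gamma K^\top$ and $KEK^\top$. Step (c) with contraction $C$ replaces them by

$$\Gamma+(X-CXC)\qquad\text{and}\qquad EC+(I-C)XC .$$

By (1), all of these operations preserve (2). Expanding $HH^\top=(H'+Z)(H'+Z)^\top$ gives $ZZ^\top=\Gamma-E-E^\top$. Hence $\|Z\|_2^2\le2\theta$, which proves part 1.

Since $\|H\|_F^2\le w$ and $R$ is a contraction,

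$$\|BR^\top-H\|_F^2\le\|B\|_F^2-2\langle B,HR\rangle+w=\phi(HR). \tag{3}$$

The same holds with $H'$ in place of $H$, so both values of $\phi$ are nonnegative.

Let $P$ be the orthogonal projector onto the column space of $B$. Step (b) does not increase $\operatorname{tr}X$, and step (c) decreases it by at least $(s+1)\delta$. Thus $\operatorname{tr}X\le w-(s+1)\theta$. On the other hand, by (2),

$$\operatorname{tr}X\ge\operatorname{tr}(PX)\ge\|PH\|_F^2-d\theta\ge\|PHR\|_F^2-d\theta\ge2\langle B,HR\rangle-\|B\|_F^2-d\theta .$$

The last step uses $\|PHR-B\|_F^2\ge0$. Comparing the two bounds on $\operatorname{tr}X$ proves part 2.

For part 3, we use $PB=B$ to write

$$\phi(H'R)-\phi(HR)=2\langle BR^\top,PZ\rangle=2\langle BR^\top-H,PZ\rangle+2\langle PH,PZ\rangle .$$

We have $\|PZ\|_F^2\le2d\theta$ and $2\langle PH,PZ\rangle=\operatorname{tr}(P\Gamma)+\|PZ\|_F^2\le3d\theta$. Together with (3), this gives

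$$\phi(H'R)\le\phi(HR)+2\sqrt{2d\theta\,\phi(HR)}+3d\theta\le\big(\sqrt{\phi(HR)}+\sqrt{3d\theta}\big)^2 .\qquad\square$$

**Proof of Theorem 3.2.** We introduce the levels one at a time.

*Step 1: cutting off the levels.* Let $A^{(i)}$ be the matrix obtained at the root when, at every node, the loop in Line 2 stops after level $i$. Then $A^{(0)}=M_\Omega$, and $A^{(i)}=A$ for large $i$.

Consider a level-$j$ cell $Q$. A cell of level at least $j$ that meets $Q$ contains $Q$, so it cannot be processed before $Q$ is read in Line 4. Until then, the entries of $Q$ are changed only by operations on smaller cells inside $Q$. Moreover, a level-$j$ sketch is changed only by passes of level at most $j$. By induction over the execution, the blocks $W$, the sketches and the contractions of level $j$ are therefore the same for every cutoff $i\ge j$.

*Step 2: the history of a cell.* Fix $i\ge1$ and a level-$i$ cell $Q=\tau\times\sigma\subseteq\Omega$. Let $W_Q$ be the block read at its birth. By Step 1, the runs with cutoffs $i-1$ and $i$ both hold $W_Q$ in $Q$ once the lower levels have been processed at that node. Line 6 never increases a Frobenius norm, so $\|W_Q\|_F\le\|M_Q\|_F$.

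After its birth, $Q$ lies entirely in the current region. Each later pass of level $j\le i$ therefore multiplies the whole block on the left by the block-diagonal matrix that Line 8 applies to $X_\tau$. It multiplies the block on the right by the matrix that Line 8 applies to $X_\sigma$. Consequently,

$$A^{(i-1)}[Q]=L_QW_QR_Q,\qquad A^{(i)}[Q]=L'_QW_QR'_Q .$$

Here $L_Q,R_Q$ are the ordered products of these contractions over the levels below $i$, and $L'_Q,R'_Q$ also include those of level $i$. Outside the level-$i$ cells contained in $\Omega$, the two matrices agree.

Define an intermediate matrix $\hat A$ that agrees with both of them there and has $\hat A[Q]=L'_QW_QR_Q$ on each such cell. We call $A^{(i-1)}\to\hat A$ and $\hat A\to A^{(i)}$ the two *half-steps* of level $i$.

*Step 3: one half-step.* For $Y$ supported on $\Omega$, define

$$\Phi(Y)=\|M_\Omega\|_F^2+\|B_\Omega\|_F^2-2\langle B,Y\rangle .$$

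Then $\Phi(A^{(0)})=t^2$, where $t=\|(M-B)_\Omega\|_F$. We claim that for each half-step $Y\to Y'$ of level $i$ there is a number $\theta\ge0$ such that

$$\|Y-Y'\|_2^2\le2\theta,\qquad (r_i+1-d)\theta\le\Phi(Y),\qquad \sqrt{\Phi(Y')}\le\sqrt{\Phi(Y)}+\sqrt{3d\theta}. \tag{4}$$

Consider the first half-step. For a level-$i$ row interval $\tau$, call the union of the cells $\tau\times\sigma\subseteq\Omega$ its *strip*. The sketch $X_\tau$ equals $H'H'^\top$ in a strip process of rank $r_i$. Indeed, Line 1 is concatenation, Line 4 is step (a), Line 8 at levels below $i$ is step (b), and Line 8 at level $i$ is step (c). At the root, $H$ consists of the blocks $L_QW_Q$ and $H'$ of the blocks $L'_QW_Q$. Let $\theta_\tau$ be the final value of $\theta$.

With $R=\operatorname{diag}(R_Q)$, the restrictions of $Y$ and $Y'$ to the strip are $HR$ and $H'R$, up to the order of the columns. A strip is a submatrix, so the restriction of $B$ to it has rank at most $d$. Apply Lemma 3.1 with $w$ equal to the squared norm of $M$ on the strip. Then $\phi$ is exactly the contribution of the strip to $\Phi$.

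Let $\Omega'$ be the part of $\Omega$ outside all strips. It contributes the same amount to $\Phi(Y)$ and $\Phi(Y')$, namely

$$\|M_{\Omega'}\|_F^2-\|Y_{\Omega'}\|_F^2+\|(Y-B)_{\Omega'}\|_F^2 .$$

This is nonnegative, because every operation that touches $\Omega'$ contracts a cell contained in $\Omega'$.

Now put $\theta=\sum_\tau\theta_\tau$. The first inequality in (4) holds because the squared spectral norm of a vertical stack is at most the sum of those of its parts. The second follows by summing part 2 of the lemma over the strips. The third follows from part 3 and the triangle inequality in $\ell_2$.

For the second half-step, we apply the same argument to the transposed column strips. The process now has blocks $R_Q^\top W_Q^\top$ in $H$ and $R_Q'^\top W_Q^\top$ in $H'$, and the arbitrary contraction is $\operatorname{diag}(L_Q'^\top)$. This proves (4).

*Step 4: summation.* Let $a_i=2^{-i/8}/\sqrt{r-d}$. Since $r_i+1-d\ge2^{i/4}(r-d)$, the inequalities (4) give

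$$\sqrt{\Phi(Y')}\le(1+\sqrt{3d}\,a_i)\sqrt{\Phi(Y)},\qquad \|Y-Y'\|_2\le\sqrt2\,a_i\sqrt{\Phi(Y)} .$$

There are two half-steps per level, and $\sum_{i\ge1}2^{-i/8}<11.05$. Hence $\sqrt\Phi$ never exceeds $t\exp(39\sqrt{d/(r-d)})$. Summing the spectral errors and using $2\sqrt2\cdot11.05<32$ finishes the proof. $\square$

**Proof of Theorem 3.3.** We first count cells, and then describe the representation and the merge.

*Counting.* Let $\Omega$ be hole-free with perimeter $p$. For a cell $Q$, let $\rho(Q)$ be the number of rows that meet $Q\cap\Omega$. We claim that at each level $i$,

$$\sum_{Q\not\subseteq\Omega}\rho(Q)\le8p. \tag{5}$$

Let $Q^+$ be the square of side $2g_i$ concentric with $Q$, and let $e(Q)$ count the boundary edges with both ends in $Q^+$. Each point lies in at most four such squares, so $\sum_Qe(Q)\le4p$. It suffices to show that $\rho(Q)\le2e(Q)$ for $Q\not\subseteq\Omega$. This is clear if $e(Q)\ge g_i/2$, so assume otherwise.

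Color the points of $Q^+$ according to membership in $\Omega$. At most $e(Q)$ rows and columns of $Q^+$ contain both colors. Thus there are a monochromatic row and a monochromatic column, which forces all monochromatic lines to have the same color. The other color meets at most $e(Q)$ rows and at most $e(Q)$ columns. Since $\Omega$ is hole-free, a path outside $\Omega$ leads from $Q$ out of $Q^+$. Inside $Q^+$, it meets more than $g_i/2$ rows or more than $g_i/2$ columns. The rare color is therefore that of $\Omega$, and $\rho(Q)\le e(Q)$. This proves (5).

We obtain the following counts.

- By (5) at level 1, at most $16rp$ entries of $\Omega$ lie in no cell contained in $\Omega$.
- There are at most $24p/g_i$ maximal level-$i$ cells. Indeed, the parent cell of each has $\rho\ge g_i$, is not contained in $\Omega$, and contains at most three of them.
- When hole-free regions $\Omega_1,\Omega_2$ are merged, at most $8(p(\Omega_1)+p(\Omega_2))/g_i$ level-$i$ cells are born. Indeed, such a cell lies in neither region, and its two values of $\rho$ sum to at least $g_i$.

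Call an interval *active* if it is a side of a cell contained in $\Omega$. Only active intervals have nonzero sketches. Every row or column that meets a region contributes at least two boundary edges. Hence any region of perimeter $p$ has at most $p/(2g_i)$ active intervals of level $i$.

*Representation.* After pass $i$ at a node, a level-$i$ sketch $X_\tau$ has the same range as $C_\tau$, and it is not changed again at that node. Write $X_\tau=U_\tau\Lambda_\tau U_\tau^\top$, where $U_\tau$ is an orthonormal basis of this range, with at most $r_i$ columns. At level 0, set $U_\tau=I_r$.

Let $\tau',\tau''$ be the halves of $\tau$, and put $\hat U_\tau=\operatorname{diag}(U_{\tau'},U_{\tau''})$. After pass $i-1$, Lines 6 and 8 ensure that the range of $\hat U_\tau$ contains the range of $X_\tau$ and the column space of $A[\tau,\sigma]$ for every cell $\tau\times\sigma\subseteq\Omega$. For $i=1$ this is trivial. Pass $i$ preserves the containment. Hence

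$$U_\tau=\hat U_\tau T_\tau$$

for a *transfer matrix* $T_\tau$ with at most $2r_{i-1}$ rows and $r_i$ columns. The same holds for column intervals. A maximal level-$i$ cell is last changed in pass $i$, so it equals $U_\tau NU_\sigma^\top$ for a *core* $N$ of size at most $r_i\times r_i$.

We store $T_\tau$ and $\Lambda_\tau$ for the active intervals, the cores of the maximal cells, and the remaining entries, each with its index. By the counts above, the total is

$$O\Big(rp+\sum_{i\ge1}\frac{p\,r_i^2}{g_i}\Big)=O\Big(rp\sum_{i\ge0}2^{-i/2}\Big)=O(rp).$$

*Merging.* Superscripts $k\in\{1,2\}$ refer to the children. Let $K_\tau=C_\tau\operatorname{diag}(K_{\tau'},K_{\tau''})$, with $K_\tau=I$ at level 0. This is the product of the contractions applied to $\tau$ at the current node, up to the level of $\tau$. Going up the levels, we compute small matrices $F^k_\tau$ with $K_\tau U^k_\tau=U_\tau F^k_\tau$, starting from $F^k_\tau=I$ at level 0.

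At level $i$, each quarter of a newborn cell is newborn, or maximal in a child, or (for $i=1$) stored entrywise. The coordinates $\tilde W$ of the cell in the bases $\hat U_\tau,\hat U_\sigma$ are therefore available from the previous level. Put $G^k_\tau=\operatorname{diag}(F^k_{\tau'},F^k_{\tau''})T^k_\tau$. In the basis $\hat U_\tau$, the row sketch entering Line 5 is

$$\sum_{k=1}^{2}G^k_\tau\Lambda^k_\tau(G^k_\tau)^\top+\sum_{\text{newborn }\tau\times\sigma}\tilde W\tilde W^\top ,$$

and column sketches are analogous. The eigendecomposition of this matrix yields $T_\tau$, $\Lambda_\tau$, and a matrix $S_\tau$ with $C_\tau\hat U_\tau=U_\tau S_\tau$. We then set $F^k_\tau=S_\tau G^k_\tau$. A newborn cell receives the core $S_\tau\tilde WS_\sigma^\top$. A maximal level-$i$ cell of child $k$ with core $N$ receives the core $F^k_\tau N(F^k_\sigma)^\top$.

Each interval or cell handled at level $i$ costs $O(r_i^3)$ operations, and there are $O((p(\Omega_1)+p(\Omega_2))/g_i)$ of them. Since $\sum_i r_i^3/g_i\le r^2\sum_i2^{-i/4}=O(r^2)$, the merge bound follows. At a leaf, all cells are newborn, and level $i$ has at most $|\Omega|/g_i^2$ of them. The cost is then $O(r|\Omega|)$. $\square$

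**Proof of Corollary 3.4.** If $r>m+n$, then all entries are stored and we compute the SVD directly. Otherwise, pad $M$ with zeros to the smallest cell containing it, by one merge with a zero region. That region is hole-free with perimeter $O(m+n)$, and padding does not change $t=\|M-(M)_d\|_F$.

Now $A=U_\tau NU_\sigma^\top$ for a single core $N$. We obtain $\tilde M=(A)_d$ from the SVD of $N$ by expanding $d$ vectors on each side through the transfer matrices. This takes $O(r^2(m+n))$ operations.

Let $B=(M)_d$ and $e=\|M-\tilde M\|_F$. We have $\|A-\tilde M\|_F\le\|A-B\|_F$, and $B-\tilde M$ has rank at most $2d$. Therefore

$$e^2-t^2\le2\langle M-A,B-\tilde M\rangle\le2\sqrt{2d}\,\|M-A\|_2\,(e+t).$$

Thus $e\le t+2\sqrt{2d}\,\|M-A\|_2$. By Theorem 3.2, this is at most $(1+\epsilon)t$ when $c_1$ is large enough. Removing the padding increases neither the rank nor the error. $\square$

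**Proof of Corollary 3.5.** The perimeters along a leaf-to-root path grow geometrically and sum to $O(n)$. The time bound follows from Theorem 3.3 and Corollary 3.4. After the recomputation, the cache holds a run of Algorithm 1 on the current matrix, so the error bound applies however that matrix was chosen. $\square$

**Proof of Theorem 3.6.** We construct many tiles, no two of which can share a code.

*The tiles.* There is an absolute constant $\kappa\ge1$ such that, for $k\le\ell$, a uniformly random $\ell\times k$ sign matrix has spectral norm at most $\mu=\kappa\sqrt\ell$ with probability at least $1/2$ [15, Theorem 4.4.5]. Set

$$\ell=\max\{m,n\},\qquad k=\lfloor d/(48\kappa\epsilon)^2\rfloor\le\min\{m,n\},\qquad s=\sqrt{k/d}.$$

Choose $\epsilon_0$ small enough that $s>24\kappa^3$. Consider the tiles that carry signs on a fixed $\ell\times k$ or $k\times\ell$ block and are zero elsewhere. By Hoeffding's inequality, a Hamming ball of radius $\ell k/4$ contains at most a fraction $e^{-\ell k/8}$ of them. Greedy selection therefore gives at least $e^{\ell k/8}/2$ tiles of spectral norm at most $\mu$ whose pairwise squared Frobenius distances are at least $\ell k$. If their codes are distinct, then $b=\Omega(\ell k)$, as claimed.

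*The border.* Suppose that two of these tiles, $G_+$ and $G_-$, share a code. Put $D=G_+-G_-$ and $\bar G=(G_++G_-)/2$. Let $U\Sigma V^\top$ be a rank-$d$ truncated SVD of $D$. Since $D$ has rank at most $k$,

$$\operatorname{tr}\Sigma\ge\frac dk\|D\|_*\ge\frac dk\cdot\frac{\|D\|_F^2}{\|D\|_2}\ge\frac{d\sqrt\ell}{2\kappa}. \tag{6}$$

With $\lambda=s\sqrt\ell$ and $S=U^\top\bar GV$, define

$$M_\pm=\begin{bmatrix}G_\pm&\lambda U\\ \lambda V^\top&-S^\top\end{bmatrix}.$$

The decoder returns the same projector $P$ for both matrices. Keeping only the last $d$ rows shows that $\|M_\pm-(M_\pm)_d\|_F^2\le\ell k+d\lambda^2=2d\ell s^2$. Since $(1+\epsilon)^2-1\le3\epsilon$, the guarantee implies

$$\Delta:=\sum_\pm\big(\|(M_\pm)_d\|_F^2-\|PM_\pm\|_F^2\big)\le12\epsilon d\ell s^2\le\frac{d\ell s}{4\kappa}. \tag{7}$$

*No projector serves both matrices.* Compress $M_\pm$ to the orthonormal bases $\frac1{\sqrt2}\binom{U}{\pm I}$ and $\frac1{\sqrt2}\binom{V}{\pm I}$. The resulting $d\times d$ matrix has trace $\pm(d\lambda+\operatorname{tr}\Sigma/4)$. Hence

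$$\|(M_\pm)_d\|_F^2\ge\frac{(d\lambda+\operatorname{tr}\Sigma/4)^2}{d}\ge d\lambda^2+\frac\lambda2\operatorname{tr}\Sigma. \tag{8}$$

Next, write $(M_++M_-)/2=\lambda J+F$, where

$$J=\begin{bmatrix}0&U\\V^\top&0\end{bmatrix},\qquad F=\begin{bmatrix}\bar G&0\\0&-S^\top\end{bmatrix},\qquad \|F\|_2\le\mu .$$

Split a unit vector as $x=x_1+x_2$, where $x_1=\binom{Uy}{z}$ lies in the range of $J$ and $x_2$ is orthogonal to that range. Then $\|J^\top x\|=\|x_1\|$ and $\langle J^\top x_1,F^\top x_1\rangle=y^\top Sz-y^\top Sz=0$. It follows that

$$\|(\lambda J+F)^\top x\|^2\le\lambda^2\|x_1\|^2+2\lambda\mu\|x_2\|+\mu^2\le\lambda^2+2\mu^2 .$$

Since $\|(M_+-M_-)/2\|_2\le\mu$, the parallelogram law gives

$$\|PM_+\|_F^2+\|PM_-\|_F^2\le2d\lambda^2+6d\mu^2. \tag{9}$$

Combining (6), (8) and (9), we obtain

$$\Delta\ge\lambda\operatorname{tr}\Sigma-6d\mu^2\ge d\ell\Big(\frac{s}{2\kappa}-6\kappa^2\Big)>\frac{d\ell s}{4\kappa}.$$

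This contradicts (7). $\square$

## 5 OTHER RELATED WORK

**Mergeable summaries.** Agarwal et al. [2] formalized the requirement that size and error be preserved under arbitrary merge trees. The shrinkage step is due to Liberty [12]. The bound on $\Gamma$ and the trace argument in Lemma 3.1 follow the analysis of Frequent Directions in [6]. The lemma additionally controls the matrix itself, tolerates outside contractions on both sides, and provides a potential that can be passed between scales. For streams in one direction, Woodruff [16] proved a space lower bound proportional to $d/\epsilon$. The stronger dependence in Theorem 3.6 uses both a new row block and a new column block, and it relies on determinism.

**Hierarchical matrices.** Nested bases with transfer matrices come from $\mathcal H^2$-matrices [8]. Letting the rank grow with the cluster size while keeping linear storage is the idea of variable-order methods [13]. The closest data structure to ours is Börm's hierarchical compression [3], which builds common nested bases from separately compressed blocks. We use this storage format, but choose the bases through separate Frequent Directions sketches, and this choice yields the depth-independent relative error. Bounding the size of a quadtree by a perimeter goes back to Hunter and Steiglitz [10].

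## 6 CONCLUSION

We presented Tile-SVD, a deterministic low-rank summary that can be merged along rows and columns with an error bound independent of the merge tree. In exact arithmetic, a contiguous $m\times n$ tile takes $O((m+n)d/\epsilon^2)$ numbers. The same order of bits is necessary for small $\epsilon$ and $m,n\ge d/\epsilon^2$. Two questions remain open: whether the upper bound holds with short machine words, and whether it extends to products of arbitrary, non-contiguous sets of rows and columns.
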